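# Nonparametric Estimation of Splicing Points at Zero Bandwidth: Following the Peak of the Beta Kernel Diagnostic

Claude

*Autonomous unpublished manuscript*

**Abstract**

A splicing point of a loss distribution can be estimated by mapping the losses onto $[0,1]$ and maximizing the difference of two shifted beta kernel density estimates. The asymptotic bias and variance of this estimator both shrink with the smoothing parameter $b$. This paper asks what happens if the maximizer is followed all the way to $b=0$ in a given sample. On a lattice of smoothing parameters and design points, the rescaled diagnostic function is harmonic for Pólya's urn. Consequently, a peak never disappears as $b$ decreases, and it ends at an observation. We prove a deterministic bound on its total drift. Suppose that $n$ i.i.d. losses have a density with a jump, and that the start lies within $O_p(b^{1/2})$ of the jump, where $b\to0$ and $n^2b\to\infty$. Then the selected observation has the optimal error order $1/n$ and a limit law defined by the heat flow of a Poisson process. With probability tending to one, any two such starts and any two smooth increasing transformations select the same observation. At a monotone cusp of order $\alpha\in(0,1)$, the same rule, suitably started, attains the minimax order $n^{-1/(1+2\alpha)}$.

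**Keywords:** beta kernel; data transformation; edge focusing; Pólya urn; splicing point.

**JEL Classification Codes:** C13; C14; G22.

**MSC 2010 Codes:** 62G07; 62G20; 60G42; 62P05.

## 1 Introduction

Actuaries often describe small and large claims by different distributions joined at a splicing point (e.g., Reynkens et al., 2017). This point determines which claims enter the tail model, and so it affects reinsurance prices and capital requirements. It is desirable that its estimate depend as little as possible on choices made by the analyst.

Funke and Hirukawa (2025a) treat the splicing point as a jump of the density and locate it with shifted gamma kernels. Funke and Hirukawa (2025b), hereafter FH, first transform the losses to the unit interval in order to magnify the jump. They then maximize the absolute difference of two shifted beta kernel estimates. Their estimator requires a transformation $T$, a smoothing parameter $b$ and a shift $\Delta$. In their Remark 2 they observe that it has no bias-variance trade-off, since its squared bias and variance are of orders $b^2$ and $b^{1/2}/n$. This raises a question: if less smoothing is always better, what is the estimator at $b=0$?

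Maximizing afresh for ever smaller $b$ fails, because every observation eventually has a peak of its own. Instead, we find a peak at a moderate $b$ and *follow it* while $b$ decreases to zero. It is not evident that this can work. The peak might vanish, or it might be carried away at the infinitely many scales at which noise dominates.

We show that neither happens. The beta kernel satisfies an exact averaging identity, which turns peak following into a walk on Pascal's triangle that ends at an observation (Proposition 1). Our main result is deterministic. If the empirical distribution function resembles a splice at all scales from $r$ to a small $\rho\ge2r$, then all walks started near the splice at scales between $2r$ and $\rho$ merge, and they end within $O(r)$ of it (Theorem 1). No assumption is made on the structure of the data below scale $r$.

For i.i.d. losses and a suitable start, this gives the minimax rate at a jump or a monotone cusp (Theorem 2). At a jump we also find the limit distribution. Moreover, with probability tending to one, the selected claim does not depend on the starting point or on $T$ (Theorem 3). Thus the magnification of the jump may help to find the right peak, but asymptotically it has no influence on where that peak ends.

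The rates themselves are classical. For parametric densities, see Chernoff and Rubin (1956), Prakasa Rao (1968) and Ibragimov and Has'minskii (1981). Nonparametric procedures with rate $n$ are given by Korostelev (1987) and Gijbels et al. (1999) for regression and by Gayraud (2002) for densities. Raimondo (1998) treats cusps in regression. Arias-Castro et al. (2022) estimate a mode of unknown sharpness without logarithmic loss by recursively refining a histogram. Their search window shrinks by design, whereas our peak moves freely and its confinement has to be proved.

The idea of following an edge from coarse to fine scales is due to Witkin (1983) and Bergholm (1987), who called it edge focusing. Persistence of extrema under decreasing smoothing is well known for the Gaussian kernel (Silverman, 1981; Angenent, 1988; Chaudhuri and Marron, 2000). Bigot (2005) and Kim and Marron (2006) use related ideas to detect singularities. Lindeberg (1992) shows that the drift velocity of an extremum can be unbounded. To our knowledge, the bound on the total drift, the limit law of the endpoint and the invariance statement are new.

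Section 2 defines the estimator, Section 3 presents its convergence properties, and Section 4 concludes. All proofs are in the Appendix. Throughout, $\phi_s$ is the $N(0,s)$ density, $\phi=\phi_1$, and $C,c$ are positive constants whose values may change.

## 2 Splicing Point Estimation by Following a Peak

Let $X_1,\dots,X_n>0$ be the losses, and let $T:(0,\infty)\to(0,1)$ be continuous and strictly increasing. Put $Y_i=T(X_i)$, and denote their empirical distribution function by $F_n$. The diagnostic function of FH is $|\hat J(y)|$, where

$$\hat J(y)=\frac1n\sum_{i=1}^n\{K_y^-(Y_i)-K_y^+(Y_i)\}.$$

Here $K_y^\pm$ is the density of $Beta\{(y\pm\Delta)/b+1,(1-y\mp\Delta)/b+1\}$, a shifted version of Chen's (1999) kernel.

For a pair $z=(p,q)$ of positive integers, call $m=p+q$ its *row* and $\mu(z)=p/m$ its *position*. Let $k_z=k_{p,q}$ be the $Beta(p,q)$ density, with $k_{0,q}=k_{p,0}=0$. Direct calculation gives

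$$k_{p,q}=\frac pm k_{p+1,q}+\frac qm k_{p,q+1},\qquad k_{p,q}^{(1)}=(m-1)(k_{p-1,q}-k_{p,q-1}).\tag{1}$$

Define

$$D_j(z):=\frac1n\sum_{i=1}^nk_z^{(j)}(Y_i),\qquad D:=D_1.$$

By the second identity in (1), for $p,q\ge2$,

$$D(z)=(m-1)\hat J(y)\quad\text{when}\quad b=\frac1{m-3},\quad y=\Big(p-\frac32\Big)b,\quad\Delta=\frac b2.$$

Each row of $D$ is therefore the signed diagnostic function at one value of $b$. The shift $b/2$ is smaller than those used by FH. It serves only to follow the peak, and their estimator may supply the start.

By the first identity in (1),

$$D_j(p,q)=\frac pmD_j(p+1,q)+\frac qmD_j(p,q+1).\tag{2}$$

In other words, $D_j$ is harmonic for Pólya's urn (cf. Blackwell and Kendall, 1964).

We define a *walk* as follows. From $(p,q)$ it steps *right* to $(p+1,q)$ if $D(p+1,q)>D(p,q+1)$, and it steps *left* to $(p,q+1)$ otherwise. The new point is the *successor* of $(p,q)$. A point with $p,q\ge2$ is a *peak* if

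$$D(p-1,q+1)<D(p,q)\quad\text{and}\quad D(p,q)\ge D(p+1,q-1).$$

**Proposition 1.** *The following hold for every sample.*

*(i) $D$ is non-decreasing along each walk. The successor of a peak is a peak, and distinct peaks have distinct successors.*

*(ii) If $D>0$ at some point of a walk, then its positions converge to an observation.*

*(iii) For all large $m$, row $m$ has exactly one peak for each distinct observation, and the walk from that peak ends at that observation. If there are no ties, the peak belonging to $Y_i$ has height $\{1+o(1)\}\,m\phi(1)/\{nY_i(1-Y_i)\}$.*

Part (iii) explains why repeated maximization fails: without ties, the highest peak eventually belongs to an observation farthest from $1/2$.

Given a starting point, let $\tilde t$ be the observation at which its walk ends, with an arbitrary value if there is none. Our estimator is the corresponding claim,

$$\tilde t_0:=T^{-1}(\tilde t).$$

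We treat densities that fall at the splicing point. For a rise, one replaces $D$ by $-D$.

## 3 Convergence Properties of the Splicing Point Estimator

### 3.1 Regularity Conditions

Fix $\alpha\in[0,1)$ and $w\in[0,1]$. The shape of the splice is

$$g(v):=w|v|^\alpha\mathbf 1\{v<0\}-(1-w)|v|^\alpha\mathbf 1\{v>0\},\qquad G(v):=\int_0^vg(u)\,du.$$

The case $\alpha=0$ is a jump, and we then take $w=1$. The walk uses neither $\alpha$ nor $w$.

**Assumption 1.** The $X_i$ are i.i.d. with density $f_X$.

**Assumption 2.** For some $t_0>0$, $a_0\ge0$ and $d_0>0$, we have $f_X(t_0+v)=a_0+d_0g(v)+o(|v|^\alpha)$ as $v\to0$.

**Assumption 3.** Near $t_0$, $T$ has a positive, Lipschitz continuous derivative.

Write $t:=T(t_0)$.

**Assumption 4.** The starting point, which may depend on the data, has row $m_n$ and position $\mu_n$ satisfying

$$m_n\xrightarrow{p}\infty,\qquad m_nn^{-2/(1+2\alpha)}\xrightarrow{p}0,\qquad \mu_n-t=O_p(m_n^{-1/2}).$$

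For a jump, Assumption 2 asks only for one-sided limits $f_X(t_0^-)>f_X(t_0^+)$. Starting points that satisfy Assumption 4 are given in Proposition 3.

The finite-sample results use a quantitative form of Assumption 2. Fix $\eta\in(0,1/2)$.

**Definition.** A distribution function $F$ on $[0,1]$ is *$\varepsilon$-spliced on $[r,\rho]$*, with parameters $t\in[\eta,1-\eta]$, $a\in\mathbb R$ and $d>0$, if

$$|F(u)-F(t)-a(u-t)-d\,G(u-t)|\le\varepsilon dh^{1+\alpha}\Big\{1+\frac{(u-t)^2}{h^2}\Big\}\tag{3}$$

for all $u\in[0,1]$ and all positive $h\in[r,\rho]$.

### 3.2 Approximation to the Diagnostic Function

Let $\nu$ be the positive Stieltjes measure of $-g$. For $z$ in row $m$, put

$$\sigma_m:=\sqrt{\frac{t(1-t)}m},\qquad x(z):=\frac{\mu(z)-t}{\sigma_m},\qquad Q(x):=\int\phi(v-x)\,\nu(dv).$$

For a jump, $Q=\phi$.

**Proposition 2.** *(i) $Q$ is positive and vanishes at infinity. It has exactly one critical point $x_0$, and $Q^{(2)}(x_0)<0$.*

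*(ii) Let $F_n$ be $\varepsilon$-spliced on $[r,\rho]$, and fix $B>0$. If $\rho$ is small, $r/2\le\sigma_m\le\rho$ and $|x(z)|\le B$, then for $j=1,2,3$,*

$$\big|\sigma_m^{j-\alpha}D_j(z)/d-(-1)^{j-1}Q^{(j-1)}\{x(z)\}\big|\le C\varepsilon+\omega(\rho).$$

*Here $\omega(\rho)\to0$ as $\rho\to0$. The constant $C$, the function $\omega$ and the required smallness of $\rho$ depend only on $(\eta,g,B)$.*

**Proposition 3.** *Let the $Y_i$ be i.i.d. with density $f_Y$, and let $I_T\subset(0,1)$ be a compact interval with $t$ in its interior. Suppose that, for some $d>0$, $f_Y(u)-d\,g(u-t)$ agrees almost everywhere with a Lipschitz function on a neighborhood of $I_T$. Let $m_n\to\infty$ be non-random with $m_n^{1/2+\alpha}\ln n/n\to0$. Then a maximizer of $|D|$ among the points of row $m_n$ with position in $I_T$ satisfies Assumption 4.*

The single choice $m_n=\lceil n^{1/2}\rceil$ works for every $\alpha$. Under the assumptions of FH, their Theorem 1 shows that their estimate, rounded to row $\lceil1/b\rceil$, is also an admissible start.

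### 3.3 Total Drift of the Peak

The next theorem makes no assumption on how the data were generated.

**Theorem 1.** *Fix $A\ge|x_0|+1$. There are constants $\varepsilon\in(0,1]$ and $\rho_0,C>0$, depending only on $(\eta,g,A)$, with the following property. If $F_n$ is $\varepsilon$-spliced on $[r,\rho]$ and $0<2r\le\rho\le\rho_0$, then there is a walk $(z_m^*)$, defined on all rows with $\sigma_m\le\rho$, such that:*

*(i) In each row with $r\le\sigma_m\le\rho$, $z_m^*$ is the only peak in the band $|x|\le A+1$. It maximizes $D$ on this band, and $D(z_m^*)>0$.*

*(ii) Every walk started at a point with $|x|\le A$ in a row $m_0$ with $2r\le\sigma_{m_0}\le\rho$ coincides with $(z_m^*)$ from row $2m_0$ onward.*

*(iii) For every row of the walk, $|\mu(z_m^*)-t|\le C\max(\sigma_m,r)$.*

*In particular, all walks in (ii) end at the same observation, which lies within $Cr$ of $t$.*

The main point is (iii) for $\sigma_m<r$, where Proposition 2 gives no control. The proof runs a random Pólya urn on each side of the peak and uses optional stopping to produce two paths that the walk cannot cross.

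**Remark 1.** The starting bandwidth in (ii) may be small but fixed as $n$ grows. The theorem also covers contaminated data. Suppose that $F_n$ is $\varepsilon/2$-spliced on $[r,\rho]$ and that a fraction $\pi$ of the claims is replaced by arbitrary values. The left side of (3) changes by at most $2\pi$. Hence Theorem 1 applies with $r$ replaced by $\max[r,\{4\pi/(\varepsilon d)\}^{1/(1+\alpha)}]$, provided that this is at most $\rho/2$.

### 3.4 Rate of Convergence

**Theorem 2.** *Let $\varepsilon$ and $\rho_0$ be as in Theorem 1, and let $\rho\le\rho_0$.*

*(i) Let the $Y_i$ be i.i.d. with a continuous distribution function that is $\varepsilon/2$-spliced on $[0,\rho]$, and put $\bar f:=|a|+d\rho^\alpha$. For each $r\in(0,\rho/2]$, the conclusions of Theorem 1 hold with probability at least*

$$1-8\exp\Big(-\frac{\varepsilon^2nd^2r^{1+2\alpha}}{96\bar f}\Big).$$

*(ii) If Assumptions 1–4 hold, then $\tilde t_0-t_0=O_p(n^{-1/(1+2\alpha)})$.*

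*(iii) Let $F$ be absolutely continuous and $\varepsilon/4$-spliced on $[0,\rho]$, with $t\in(\eta,1-\eta)$ and $d\rho^\alpha\le a/2$. Suppose that its density equals $a+d\,g(u-t)$ near $t$. There is $c=c(\varepsilon,g)>0$ such that, for all large $n$, every estimator errs by at least $c\{a/(nd^2)\}^{1/(1+2\alpha)}$ with probability at least $1/4$ under some distribution satisfying the hypothesis of (i) with the same $a$ and $d$.*

**Remark 2.** At a jump, the error in (i) is of order $f_Y(t^-)/(nd^2)$, with an exponential tail. The assumptions of FH imply $nb^{1/2}/\ln n\to\infty$, so their standard error $(b^{1/2}/n)^{1/2}$ is always of larger order than $(\ln n)^{1/2}/n$. Following the peak closes this gap. By Theorem 1(iii), the walk may be stopped at row $n^2$ without losing the rate.

### 3.5 Limit Distribution and Invariance

Let $\alpha=0$ and $\lambda_\pm:=f_X(t_0^\pm)$. Let $\Pi$ be a Poisson process with intensity $\lambda_-$ on the negative half-line and $\lambda_+$ on the positive half-line. Define

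$$V(\theta,s):=\sum_{\xi\in\Pi}\phi_s^{(1)}(\xi-\theta),\qquad\theta\in\mathbb R,\ s>0.$$

This function solves the heat equation $V_s=V_{\theta\theta}/2$.

**Theorem 3.** *(i) Almost surely there is a unique smooth curve $\Gamma:(0,\infty)\to\mathbb R$ of non-degenerate local maxima of $V(\cdot,s)$ such that $\Gamma(s)=O(s^{1/2})$ as $s\to\infty$. As $s\downarrow0$, it converges to a point $\xi^*\in\Pi$.*

*(ii) If Assumptions 1–4 hold with $\alpha=0$, then $n(\tilde t_0-t_0)$ converges to $\xi^*$ in total variation. Moreover, for an absolute constant $c>0$ and all $v>0$,*

$$P(|\xi^*|>v)\le8\exp(-cd_0^2v/\lambda_-).$$

*(iii) Let $\tilde t_0$ and $\tilde t_0'$ be computed from the same sample, using two transformations and two starts that satisfy Assumptions 1–4 with $\alpha=0$. Then $P(\tilde t_0=\tilde t_0')\to1$.*

**Remark 3.** By scaling, the law of $\lambda_-\xi^*$ depends only on the ratio $\lambda_+/\lambda_-$. A transformation multiplies the jump by $1/T^{(1)}(t_0)$ but leaves this ratio unchanged. Part (iii) says more than equality of limit laws: the two estimates are the same claim. This does not conflict with the simulations of FH, in which $T$ matters, because their estimator stops at a positive $b$.

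## 4 Conclusion

The absence of a bias-variance trade-off in beta kernel splicing point estimation can be exploited down to zero smoothing, provided that the peak is followed from a suitable start. For i.i.d. losses with a density jump, the result is a single claim at distance $O_p(1/n)$ from the splicing point. With probability tending to one, it is the same claim for any two admissible starts and transformations.

This paper contains no simulations, and our constants are not optimized. We have no closed form for the law of $\xi^*$, and we do not claim that it is efficient. Its comparison with the limit laws of likelihood-based estimators, and the limit law at a cusp, remain open.

## A Appendix

Differentiating the second identity in (1) gives, for $p,q\ge2$,

$$D(p+1,q-1)-D(p,q)=-\frac{D_2(p+1,q)}m,\tag{A1}$$

$$D(p-1,q+1)-2D(p,q)+D(p+1,q-1)=\frac{D_3(p+1,q+1)}{m(m+1)}.\tag{A2}$$

Thus a walk at $(p,q)$ steps right if and only if $D_2(p+1,q+1)<0$. Also, $(p,q)$ is a peak if and only if $D_2(p,q+1)<0\le D_2(p+1,q)$.

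### A.1 Proof of Proposition 1

We first record the kernel estimates used throughout.

**Lemma A1.** *Let $\mu=\mu(z)\in[\eta/2,1-\eta/2]$ and $0\le j\le4$. For large $m$,*

$$|k_z^{(j)}(u)|\le Cm^{(j+1)/2}e^{-cm(u-\mu)^2}\qquad(0\le u\le1),$$

*with constants depending only on $\eta$. Along any sequence with $m\to\infty$ and $m\sigma^2/\{\mu(1-\mu)\}\to1$, we have $\sigma^{j+1}k_z^{(j)}(\mu+\sigma v)\to\phi^{(j)}(v)$ locally uniformly in $v$.*

*Proof.* Let $\psi=\ln k_z$. Then

$$\psi^{(1)}(u)=\frac{m(\mu-u)+2u-1}{u(1-u)},\qquad|\psi^{(i)}(u)|\le\frac{Cm}{\{u(1-u)\}^i}\quad(2\le i\le4).$$

The ratio $k_z^{(j)}/k_z$ is a sum of products $\psi^{(i_1)}\cdots\psi^{(i_l)}$ with $i_1+\dots+i_l=j$. Also, $k_z(u)/\{u(1-u)\}^j\le Ck_{p-j,q-j}(u)$. Hence

$$|k_z^{(j)}(u)|\le Cm^{j/2}(1+m^{1/2}|u-\mu|)^jk_{p-j,q-j}(u).$$

The last density has mode $u_0=\mu+O(1/m)$. Stirling's formula and Pinsker's inequality bound it by $Cm^{1/2}\exp\{-2(m-2j-2)(u-u_0)^2\}$, which proves the inequality.

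At $u=\mu+\sigma v$, we have $\sigma\psi^{(1)}\to-v$, $\sigma^2\psi^{(2)}\to-1$ and $\sigma^i\psi^{(i)}\to0$ for $i\ge3$. Stirling's formula gives $\sigma k_z(\mu)\to\phi(0)$. The limit follows. ∎

**Proof of (i).** By (2), $D(p,q)$ is an average of its values at the two possible successors, so the larger of these is at least $D(p,q)$.

Let $(p,q)$ be a peak. If $D_2(p+1,q+1)<0$, then (2) at $(p+1,q)$ forces $D_2(p+2,q)>0$, so the successor $(p+1,q)$ is a peak. Otherwise, (2) at $(p,q+1)$ forces $D_2(p,q+2)<0$, so the successor $(p,q+1)$ is a peak. Two peaks in one row cannot be adjacent, and so their successors differ.

**Proof of (ii).** We have $k_{p,q}(u)=(m-1)P\{Bin(m-2,u)=p-1\}$. By (1) and Hoeffding's inequality, $D\to0$ as $m\to\infty$, uniformly over positions at any fixed positive distance from the sample. Along the walk, $D$ is eventually bounded away from zero, so its distance from the sample tends to zero. Its steps have size at most $1/m$. Hence it converges to one observation.

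**Proof of (iii).** With $N=m-2$ and $e=p-1-Nu$,

$$u^2(1-u)^2k_z^{(2)}(u)/k_z(u)=e^2-(1-2u)e-Nu(1-u).$$

This is negative only if $|e|\le N^{1/2}/2+1$. Every peak therefore lies within $O(m^{-1/2})$ of an observation.

Let $Y$ be an observation of multiplicity $l$, and put $\sigma^2=Y(1-Y)/m$ and $x=(\mu-Y)/\sigma$. By Lemma A1, $\sigma^{j+1}D_j\to(l/n)\phi^{(j)}(-x)$ for bounded $x$. By (A1), the first differences of $D$ along the row eventually have the sign of $1-x^2$ outside small neighborhoods of $\pm1$. By (A2), they are strictly increasing near $-1$ and strictly decreasing near $1$.

There is thus exactly one peak near $Y$. It has $x\to1$ and the stated height. Its successor is a peak within distance $1/m$, and so belongs to $Y$ as well. ∎

### A.2 Proof of Proposition 2

**Proof of (i).** The measure $\nu$ is a unit mass at zero if $\alpha=0$. Otherwise it has a density bounded by $\alpha|v|^{\alpha-1}$. Hence $Q>0$ and $Q(\pm\infty)=0$.

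By homogeneity, $\int\phi_s(v-x)\nu(dv)=s^{(\alpha-1)/2}Q(x/s^{1/2})$. The heat equation at $s=1$ gives

$$Q^{(2)}+xQ^{(1)}+(1-\alpha)Q=0.$$

Every critical point is therefore a non-degenerate maximum, so there is exactly one.

**Proof of (ii).** For large $m$, the derivatives of $k_z$ of order at most three vanish at $0$ and $1$. Integration by parts yields, for $j=1,2,3$,

$$D_j(z)=-\int_0^1k_z^{(j+1)}(u)\{F_n(u)-F_n(t)-a(u-t)\}\,du.\tag{A3}$$

Write the expression in braces as $d\,G(u-t)$ plus a remainder, and substitute $u=t+\sigma_mv$. By (3) with $h=\max(\sigma_m,r)$, the remainder is at most $4\varepsilon d\sigma_m^{1+\alpha}(1+v^2)$ in absolute value. By Lemma A1, it contributes at most $C\varepsilon d\sigma_m^{\alpha-j}$.

The main term is $d\int k_z^{(j)}(u)g(u-t)\,du$. By Lemma A1 and dominated convergence, its ratio to $d\sigma_m^{\alpha-j}$ differs by $o(1)$ from

$$\int\phi^{(j)}(v-x)g(v)\,dv=(-1)^{j-1}Q^{(j-1)}(x).$$

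The error is uniform in $t\in[\eta,1-\eta]$ and $|x|\le B$. ∎

### A.3 Proof of Proposition 3

Write $m=m_n$. Since $\int k_z^{(1)}=0$, Lemma A1 shows that $f_Y(u)-d\,g(u-t)$ contributes $O(1)=o(\sigma_m^{\alpha-1})$ to $ED(z)$, uniformly over positions in $I_T$.

The remaining contribution, divided by $d\sigma_m^{\alpha-1}$, is $Q(x)+o(1)$ for bounded $x$, as in Section A.2. By integration by parts, it is at most $C\int e^{-c(v-x)^2}\nu(dv)$ in absolute value, which vanishes as $|x|\to\infty$. Thus $\sigma_m^{1-\alpha}ED/d-Q(x)\to0$ uniformly.

The summands of $D$ are bounded by $Cm$ and have variance at most $Cm^{3/2}$. For fixed $\delta\in(0,1)$, Bernstein's inequality and a union bound give

$$P\big(\max|D-ED|>\delta\sigma_m^{\alpha-1}\big)\le2m\exp(-c\delta^2nm^{-1/2-\alpha})\to0.$$

By Proposition 2(i), the maximizer satisfies $x\xrightarrow{p}x_0$. The conditions on $m_n$ in Assumption 4 hold by hypothesis. ∎

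### A.4 Proof of Theorem 1

Call a row *good* if $r\le\sigma_m\le\rho$. Throughout, $\varepsilon$ and $\rho_0$ are taken sufficiently small in terms of $(\eta,g,A)$.

**Step 1: a single peak.** Choose $\gamma\in(0,1/4)$ such that $Q^{(2)}<0$ on $[x_0-3\gamma,x_0+3\gamma]$. Apply (A1), (A2) and Proposition 2 with $B=A+3$. In a good row, the first differences of $D$ are

- positive for $-A-2\le x\le x_0-\gamma$,
- strictly decreasing for $|x-x_0|\le2\gamma$,
- negative for $x_0+\gamma\le x\le A+2$.

The band $|x|\le A+1$ therefore contains exactly one peak $z_m^*$. It satisfies $|x(z_m^*)-x_0|\le2\gamma$ and $D(z_m^*)>0$. On the band, $D$ increases strictly up to $z_m^*$ and does not increase afterward.

The successor of $z_m^*$ is a peak in the band, so it equals $z_{m+1}^*$ whenever row $m+1$ is good. These points form a walk, which we continue through all later rows. This proves (i), and also (iii) for good rows.

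**Step 2: merging.** Consider a walk as in (ii). All rows from $m_0$ to $2m_0$ are good. Suppose that in row $m<2m_0$ the walk is strictly left of $z_m^*$, with $x\ge-A$. Both possible successors lie in the band and are weakly left of $z_{m+1}^*$, so the walk steps right. This increases $p-tm$ by $1-t$ and preserves $x\ge-A$.

If the walk had not met $(z_m^*)$ by row $2m_0$, then $p-tm$ would have increased by at least $\eta m_0$. This is impossible for large $m_0$, since $|p-tm|\le Am^{1/2}$ throughout. Similarly, a walk that starts on the right steps left until it meets $(z_m^*)$. Two walks that meet remain together, which proves (ii).

**Step 3: a harmonic function.** Let $m_1$ be the last good row, and put $h=\sigma_{m_1}\in[r,2r]$. Define

$$H(z):=D(z_{m_1}^*)-D(z).$$

Then $H$ satisfies (2). By Proposition 1(i), $H(z_m^*)\le0$ for all $m\ge m_1$.

Let $z^\pm$ be points of row $m_1$ with $x$ nearest to $\pm A$. They lie on opposite sides of $z_{m_1}^*$. By Proposition 2,

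$$H(z^\pm)\ge\gamma_0dh^{\alpha-1},\qquad\gamma_0:=\tfrac12\big[Q(x_0)-\max\{Q(A),Q(-A)\}\big]>0.\tag{A4}$$

Let $K\ge A+1$ be a constant to be chosen, and require $9K\rho_0\le\eta/2$. We use (3) at the single scale $h$. Together with (A3) and Lemma A1, it gives

$$|H(z)|\le CK^2dh^{\alpha-1}\frac m{m_1}\qquad\text{if }m\ge m_1\text{ and }|\mu(z)-t|\le9Kh,\tag{A5}$$

where $C$ does not depend on $K$.

**Step 4: two barriers.** Keep the data fixed. Start a Pólya urn $(Z_m)_{m\ge m_1}$ at $z^+$. It steps right with probability $p/m$ and left otherwise. Both $H(Z_m)$ and $M_m:=\mu(Z_m)$ are martingales, and $|M_{m+1}-M_m|\le1/(m+1)$.

For $j\ge0$, call the rows $2^jm_1<m\le2^{j+1}m_1$ *epoch* $j$. Let $\tau$ be the first row at which

$$|M_m-M_{m_1}|>Kh\sum_{i=0}^j2^{-i/4},$$

where $j$ is the epoch of $m$. The sum is less than $7$ and $1/m_1\le h$. Hence $|M_m-t|\le9Kh$ for all $m\le\tau$.

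If $\tau$ falls in epoch $j$, then $M$ has moved by more than $Kh2^{-j/4}$ since row $2^jm_1$. The squared bounds on its increments from that row onward sum to at most $1/(2^jm_1)$. Since $m_1h^2=t(1-t)\ge\eta/2$, the maximal Azuma–Hoeffding inequality gives

$$P(\tau\in\text{epoch }j)\le2\exp(-\eta K^22^{j/2}/4).$$

By (A5),

$$E\big[|H(Z_\tau)|;\tau<\infty\big]\le CK^2dh^{\alpha-1}\sum_{j\ge0}2^je^{-\eta K^22^{j/2}/4}.$$

Fix $K$, depending only on $(\eta,g,A)$, so large that this is less than $\gamma_0dh^{\alpha-1}$.

Let $\tau'$ be the first row at which $H(Z_m)\le0$. For any $N>m_1$, optional stopping at $\min(\tau,\tau',N)$ yields

$$H(z^+)\le E\big[|H(Z_\tau)|;\tau<\infty\big]+E\big[H(Z_N);\min(\tau,\tau')>N\big].$$

By (A4), the last term is positive. Hence there is a path from $z^+$ to row $N$ on which $H>0$ and $|\mu-t|\le9Kh$. The same argument gives such a path from $z^-$.

The walk $(z_m^*)$ touches neither path, since $H\le0$ on it. Nor can it cross either path without touching it, since the difference of first coordinates changes by at most one per row. Therefore

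$$|\mu(z_N^*)-t|\le9Kh\le18Kr.$$

This proves (iii). The final assertion follows from Proposition 1(ii). ∎

### A.5 Proof of Theorem 2

The proof uses the following standard type of bound.

**Lemma A2.** *Let $U_n$ be the empirical distribution function of $n$ independent uniform variables on $[0,1]$. For $0<\delta\le1$ and $s_0>0$,*

$$P\{|U_n(s)-s|>\delta\max(s,s_0)\text{ for some }s\in[0,1]\}\le4e^{-n\delta^2s_0/12}.$$

*Proof.* For $s_0>1/2$, use the inequality $P(\sup_s|U_n(s)-s|>v)\le2e^{-2nv^2}$ of Massart (1990).

Let $s_0\le1/2$. The process $U_n(s)/s$ is a reverse martingale, and $\{U_n(s)-s\}/(1-s)$ is a martingale (Shorack and Wellner, 1986). Apply Doob's inequality to their exponentials, on $[s_0,1]$ and $[0,s_0]$ respectively. This gives the Chernoff bounds for $Bin(n,s_0)$ at relative deviations $\delta$ and $\delta(1-s_0)\ge\delta/2$. These bounds are at most $2e^{-n\delta^2s_0/3}$ and $2e^{-n\delta^2s_0/12}$. ∎

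**Proof of (i).** Let $F$ be the population distribution function. For $h\in[r,\rho]$ and $u=t+hv$, condition (3) implies

$$|F(u)-F(t)|\le2\bar fh(1+v^2).$$

Take $\delta=\varepsilon dr^\alpha/(4\bar f)$ and $s_0=2\bar fr$. Apply Lemma A2 to the uniform variables $F(Y_i)-F(t)$ and $F(t)-F(Y_i)$, each taken modulo one. Outside an event of probability $8e^{-n\delta^2s_0/12}$, for all such $h$ and $u$,

$$|(F_n-F)(u)-(F_n-F)(t)|\le2\delta\bar fh(1+v^2)\le\tfrac\varepsilon2dh^{1+\alpha}(1+v^2).$$

Then $F_n$ is $\varepsilon$-spliced on $[r,\rho]$. Finally, $\delta^2s_0=\varepsilon^2d^2r^{1+2\alpha}/(8\bar f)$.

**Proof of (ii).** Choose $\eta$ with $t\in[\eta,1-\eta]$. Assumptions 2 and 3 give

$$F(u)-F(t)=a(u-t)+d\,G(u-t)+o(|u-t|^{1+\alpha}),\tag{A6}$$

where $a=a_0/T^{(1)}(t_0)$ and $d=d_0/\{T^{(1)}(t_0)\}^{1+\alpha}$.

For any $\varepsilon>0$, $F$ is then $\varepsilon/2$-spliced on $[0,\rho]$ once $\rho$ is small. Near $t$, this follows from $|v|^{1+\alpha}\le1+v^2$. Away from $t$, the left side of (3) is bounded, while $h^{\alpha-1}\to\infty$ as $h\to0$.

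Choose $A$ so that the start has $|x|\le A$ with probability close to one. Then apply (i) with $r=Ln^{-1/(1+2\alpha)}$ and $L$ large. By Assumption 4, $2r\le\sigma_{m_n}\le\rho$ with probability tending to one. Since $T^{-1}$ is Lipschitz near $t$, the result follows.

**Proof of (iii).** Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. For small $r$ and $\beta\le1/2$, put $t_1=t+\beta r$ and

$$F_1(u):=F(u)+d\{G(u-t_1)-G(u-t)\}\chi\Big(\frac{u-t}r\Big).$$

The derivatives $f_1$ and $f$ differ only on $|u-t|\le2r$, where $f\ge a/2$. There we have $-C\beta dr^\alpha\le f_1-f\le Cdr^\alpha$, because $g$ is non-increasing. Thus $f_1$ is a density for small $\beta$, and

$$\int(f_1-f)^2/f\le Cd^2r^{1+2\alpha}/a.$$

The remainder in (3) for $(F_1,t_1)$ equals that for $(F,t)$ plus $d\{G(u-t_1)-G(u-t)\}(\chi-1)$. Both terms vanish for $|u-t|\le r$. Elsewhere, $|u-t|\le(1+2\beta)|u-t_1|$, and the added term is at most $C\beta d|u-t_1|^{1+\alpha}$ in absolute value. Hence $F_1$ is $\varepsilon/2$-spliced at $t_1$ for a sufficiently small fixed $\beta$.

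Take $r=c_1\{a/(nd^2)\}^{1/(1+2\alpha)}$ with $c_1$ small. The two sample distributions are then within total variation distance $1/2$, while their splicing points differ by $\beta r$. Le Cam's two-point argument (Tsybakov, 2009, Chapter 2) completes the proof. ∎

### A.6 Proof of Theorem 3

We first exclude triple zeros of $V_\theta$.

**Lemma A3.** *Almost surely, there is no $(\theta,s)$ at which $V_\theta=V_{\theta\theta}=V_{\theta\theta\theta}=0$.*

*Proof.* Condition on $\Pi$ outside $[-L,0]$ and on the number $N$ of points inside. These points $\xi_1,\dots,\xi_N$ are independent and uniform. Suppose that $N\ge6$.

Up to signs, the Jacobian of the three functions with respect to these points has rows $\{\phi_s^{(j)}(\xi_i-\theta)\}_{i\le N}$ for $j=3,4,5$. If the points are distinct, it has rank three, because a non-zero polynomial of degree at most five cannot have six roots.

The solutions $(\xi_1,\dots,\xi_N,\theta,s)$ with distinct points therefore form a manifold of dimension $N-1$. Its projection onto $\mathbb R^N$ has measure zero. Since $\lambda_->0$, we have $P(N\ge6)\to1$ as $L\to\infty$. ∎

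**Proof of (i).** Apply the strong law to the counting function of $\Pi$ and integrate by parts as in (A3). Almost surely,

$$s^{1/2}V(s^{1/2}x,s)\to d_0\phi(x)\qquad(s\to\infty),\tag{A7}$$

locally uniformly in $x$, together with derivatives in $x$. Hence, for each $B$ and all large $s$, $V(\cdot,s)$ has exactly one critical point in $|\theta|\le Bs^{1/2}$. It is a non-degenerate maximum $\Gamma(s)=o(s^{1/2})$. By the implicit function theorem, $\Gamma$ extends uniquely as a smooth curve of such maxima to a maximal interval $(s_*,\infty)$.

Since $\phi_s^{(2)}(v)>0$ for $|v|>s^{1/2}$, we always have

$$\operatorname{dist}\{\Gamma(s),\Pi\}\le s^{1/2}.\tag{A8}$$

Almost surely, $\Pi$ has arbitrarily long gaps on both sides of any point. By (A8) and continuity, $\Gamma$ is bounded as $s\downarrow s_*$.

Suppose that $s_*>0$, and let $\theta_*$ be a limit point of $\Gamma(s)$ as $s\downarrow s_*$. Then $V_\theta(\theta_*,s_*)=0$. If $V_{\theta\theta}(\theta_*,s_*)\ne0$, the implicit function theorem extends the curve, contrary to maximality.

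Otherwise, $V_{\theta\theta\theta}(\theta_*,s_*)\neq0$ by Lemma A3. The heat equation and Taylor's formula then give, for $s>s_*$ and $(\theta,s)\to(\theta_*,s_*)$,

$$V_\theta(\theta,s)=\tfrac12V_{\theta\theta\theta}(\theta_*,s_*)\{(s-s_*)+(\theta-\theta_*)^2\}\{1+o(1)\}.$$

There are thus no nearby zeros with $s>s_*$, which is again a contradiction. Hence $s_*=0$. Since $\Pi$ is discrete, (A8), boundedness and continuity imply that $\Gamma$ converges to a point of $\Pi$.

**Proof of (ii) and (iii).** We couple the sample with $\Pi$ and show that the walk selects the claim corresponding to $\xi^*$.

**Step 1: coupling.** On every bounded interval, the point process $\{n(X_i-t_0)\}$ converges to $\Pi$ in total variation. Indeed, its binomial count converges to the Poisson count, and the density of each point converges in $L^1$. We may therefore couple the samples with one copy of $\Pi$ so that they agree on $[-L_n,L_n]$ with probability tending to one, for some $L_n\to\infty$. This coupling does not involve $T$ or the start.

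Put $\kappa=n/T^{(1)}(t_0)$ and $\xi_{n,i}=\kappa(Y_i-t)$. On bounded sets, $\xi_{n,i}=n(X_i-t_0)+o(1)$. Give a lattice point the coordinates

$$\theta=\kappa\{\mu(z)-t\},\qquad s=\kappa^2\sigma_m^2.$$

Uniformly on compact subsets of $\mathbb R\times(0,\infty)$,

$$n\kappa^{-2}D(z)-V(\theta,s)\xrightarrow{p}0,\qquad n\kappa^{-3}D_2(z)+V_\theta(\theta,s)\xrightarrow{p}0.\tag{A9}$$

For the summands with $|\xi_{n,i}|\le L$, this follows from Lemma A1. For large $L$, the others total at most $C\sum_{|\xi_{n,i}|>L}e^{-c\xi_{n,i}^2}$. By (A6), $P(|Y_i-t|\le v)\le Cv$ for all $v>0$. Hence the expectation of this sum vanishes as $L\to\infty$, uniformly in $n$.

The random constants chosen below depend on $\Pi$ but not on $n$, so (A9) also applies on compact sets defined by them.

**Step 2: entry.** Fix $\beta>0$. Choose $A\ge1$ so that the start has $|x|\le A$ with probability at least $1-\beta$ for large $n$. Next choose a non-random $s_0$ so large that each of the following has probability at least $1-\beta$ for large $n$:

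- The conclusions of Theorem 1 hold with $r=s_0^{1/2}/(2\kappa)$. This is possible by Theorem 2(i).
- $\Gamma(s_0)$ is the unique maximizer of $V(\cdot,s_0)$ on $|\theta|\le(A+2)s_0^{1/2}$, $|\Gamma(s_0)|<s_0^{1/2}$, and $v_0:=V\{\Gamma(s_0),s_0\}/2>0$. This is possible by (A7).

We work on these three events and discard further events of vanishing probability. Since $m_n=o_p(n^2)$, the walk has merged with $(z_m^*)$ before $s$ reaches $s_0$. By Theorem 1(i) and (A9), its coordinate in the first row with $s\le s_0$ is $\theta=\Gamma(s_0)+o_p(1)$. From then on,

$$n\kappa^{-2}D\ge v_0\quad\text{along the walk}.\tag{A10}$$

**Step 3: a forbidden zone.** Let $\ell$ be the distance from $\xi^*$ to the nearest other point of $\Pi$, and let

$$\mathcal Z=\{\theta:\ell/3\le|\theta-\xi^*|\le2\ell/3\}.$$

By the coupling, all $\xi_{n,i}$ are at distance at least $\ell/4$ from $\mathcal Z$. For $\theta\in\mathcal Z$ and $s\le1$, Lemma A1 gives

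$$n\kappa^{-2}|D|\le\frac Cs\,e^{-c\ell^2/(32s)}\sum_ie^{-c(\xi_{n,i}-\theta)^2/2}.$$

As in Step 1, the sum converges in probability, uniformly on $\mathcal Z$, to the corresponding finite sum over $\Pi$.

We can thus choose $s_1<\min(1,s_0)$, depending on $\Pi$ but not on $n$, so that for all $s\le s_1$ the right side is less than $v_0$ and $|\Gamma(s)-\xi^*|<\ell/6$. By (A10), the walk does not visit $\mathcal Z$ when $s\le s_1$.

**Step 4: tracking.** By non-degeneracy and compactness, there is $\delta\in(0,\ell/6)$ such that $V_\theta\{\Gamma(s)+v,s\}$ has the sign of $-v$ for $0<|v|\le2\delta$ and $s\in[s_1/2,2s_0]$. By (A9), the walk steps toward $\Gamma(s)$ whenever $\delta/2\le|\theta-\Gamma(s)|\le\delta$ in this range of $s$.

Each step changes $\theta$ by an amount of exact order $1/n$. It changes $s$, and hence $\Gamma(s)$, by $O(n^{-2})$. The walk therefore remains within $\delta$ of $\Gamma$ up to the first row with $s\le s_1$. In that row, $|\theta-\xi^*|<\ell/3$.

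All later steps are $O(1/n)$, so the walk cannot jump over $\mathcal Z$. By Proposition 1(ii), it ends at an observation with $|\xi_{n,i}-\xi^*|\le\ell/3$. The only such observation is the one coupled to $\xi^*$. Since $\beta$ was arbitrary,

$$P\{n(\tilde t_0-t_0)=\xi^*\}\to1.$$

This proves convergence in total variation. It also proves (iii), because the same coupling serves both estimators.

For the tail bound, take $T(t_0)=1/2$, $T^{(1)}(t_0)=1$ and $A=1$, and start at a point of row $n$ nearest to $1/2$. Then $d=d_0$, $\bar f=\lambda_-$, and the constants of Theorem 1 are absolute. Apply Theorem 2(i) with $r=v/(2Cn)$ and let $n\to\infty$. ∎
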